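\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{asmptn}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE\bf A Short Proof of the Communication--Learning Tradeoff\\ in Federated Reinforcement Learning at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents at the edge of a network can save communication by sending a stochastic gradient only when it lowers the learning objective by a prescribed amount. For linear value function approximation with two agents, Gatsis bounded the expected sum of the communication cost and the final error of this scheme. This paper gives a short proof of the same bound. The idea is that the server averages the best of the proposed updates, so its result is no worse than the average proposal. This comparison holds for every realization of the data. It therefore covers any number of agents and needs neither independence nor identical distributions across them. The transmission threshold is the one used in the original proof, and an example shows that a factor missing from the originally displayed rule is necessary.
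\end{abstract}

\section{Introduction}

Robots, vehicles and sensors that learn a common model often share a network that cannot carry all of their updates. Each device must then decide which updates are worth sending, and the designer needs to know how much accuracy these decisions can cost.

Work on this question includes the reuse of old gradients in distributed optimization and policy gradient methods \cite{lag,lapg}, federated reinforcement learning with logarithmic communication cost \cite{zheng,liang}, and lower bounds on the communication of federated Q-learning \cite{salgia}. Gatsis proposed to judge an update by the decrease in the objective that it would produce, first for linear regression \cite{acc,l4dc} and then for value function approximation \cite{edge}. The main result of the last paper, \cite[Theorem~1]{edge}, bounds a criterion that charges for both communication and error. Its proof, the only one known to us, expands the objective over the four transmission patterns of two agents and regroups the terms. It then uses independence and symmetry to factor their expectations, and closes the estimate with a separately proved correlation inequality.

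This paper replaces those steps with one deterministic observation: \emph{discarding the largest entries of a list cannot raise its mean}. The list consists of the objective values that the agents' updates would reach, and the discarded entries belong to the silent agents. What remains is the usual calculation for stochastic gradient descent on a quadratic. The setup is given in Section~\ref{sec:setup} and the theorem, for any number of agents and with unchanged constants, in Section~\ref{sec:approach}. Section~\ref{sec:example} settles a discrepancy between two thresholds that appear in \cite{edge}. The complete proof is in the Appendix.

On the technical side, the closest precedent is the proof of \cite[Theorem~1]{acc}, where a single agent is compared with an ordinary gradient step for each realization of the data. The two-agent analyses \cite{l4dc,edge} obtain such a comparison only in expectation. Averaging the gradients with the best descent scores is also the basis of the fault-tolerant method of Xie, Koyejo and Gupta \cite{zeno}. The contraction and summation that finish our proof are standard \cite{bottou} and are the same as in \cite{edge}.

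\section{Problem Setup}\label{sec:setup}

We use the model of \cite{edge}, with a server and $m\geq 1$ agents. The case analyzed there is $m=2$.

\subsection{Mathematical Problem Formulation}

Fix a Markov Decision Process with stage cost $c$ and discount factor $\gamma$, together with a policy $\pi$. One step of value iteration maps a guess $V^{\text{current}}$ to
\begin{equation*}
V^{\text{updated}}(x)=c(x,\pi(x))+\gamma\,\E[V^{\text{current}}(x_+)\mid x],
\end{equation*}
where $x_+$ is the successor of the state $x$ under $\pi$. Given features $\phi(x)\in\reals^n$ and a state distribution $d$, the server seeks weights $w\in\reals^n$ that minimize
\begin{equation}\label{eq:objective}
J(w)=\E_d\big[(V^{\text{updated}}(x)-w^T\phi(x))^2\big].
\end{equation}
The target and the features are square integrable, so $J$ is a finite convex quadratic. We write $\Phi=\E_d[\phi(x)\phi(x)^T]$ and denote its eigenvalues by $\mu_1,\ldots,\mu_n$.

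\subsection{Communication-efficient learning problem}

The server starts from fixed weights $w_0$ and runs $N\geq1$ iterations. In iteration $k$, agent $i$ receives $w_k$ and uses fresh state transitions to form an estimate $g_k^i$ of $\nabla J(w_k)$. Let $\alpha_k^i=1$ if the agent sends this estimate and $\alpha_k^i=0$ otherwise. The set and the fraction of transmitting agents are
\begin{equation*}
S_k=\{i:\alpha_k^i=1\},\qquad \bar\alpha_k=\frac1m\sum_{i=1}^m\alpha_k^i .
\end{equation*}
The server averages the updates that reach it:
\begin{equation}\label{eq:update}
w_{k+1}=
\begin{cases}
\displaystyle\frac{1}{|S_k|}\sum_{i\in S_k}(w_k-\epsilon g_k^i) & \text{if } S_k\neq\emptyset,\\[2mm]
w_k & \text{if } S_k=\emptyset,
\end{cases}
\end{equation}
where $\epsilon>0$ is the stepsize. For a communication price $\lambda>0$, performance is measured by
\begin{equation}\label{eq:metric}
\E\left[\frac{\lambda}{N}\sum_{k=0}^{N-1}\bar\alpha_k+J(w_N)\right],
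\end{equation}
with the expectation taken over all collected data. For $m=2$, \eqref{eq:update} and \eqref{eq:metric} are equations (6) and (8) of \cite{edge}.

\section{Theoretical guarantee for communication-efficient reinforcement learning}\label{sec:approach}

An agent transmits when its own step would lower the objective by at least a threshold $\lambda_k$:
\begin{equation}\label{eq:rule}
\alpha_k^i=1\iff J(w_k-\epsilon g_k^i)\leq J(w_k)-\lambda_k .
\end{equation}
For a parameter $\rho\in(0,1)$, the threshold is
\begin{equation}\label{eq:threshold}
\lambda_k=\frac{\lambda}{N\rho^{N-1-k}} .
\end{equation}
This is the threshold defined and used in the Appendix of \cite{edge}. The rule displayed as equation (9) of that paper omits the factor $N$ in the denominator. Section~\ref{sec:example} shows that the theorem is false with this omission and gives the bound that holds instead.

The assumptions are those of \cite{edge}.

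\begin{asmptn}\label{as:matrix}
$\Phi\succ0$.
\end{asmptn}
Thus $J$ has a unique minimizer $w^*$, and completing the square in \eqref{eq:objective} gives
\begin{equation}\label{eq:quadratic}
J(w)-J(w^*)=(w-w^*)^T\Phi(w-w^*).
\end{equation}

\begin{asmptn}\label{as:epsilon}
$|1-2\epsilon\mu_j|<1$ for $j=1,\ldots,n$.
\end{asmptn}
Its only role is to leave room for some $\rho<1$ in the next condition.

\begin{asmptn}\label{as:rho}
$(1-2\epsilon\mu_j)^2\leq\rho$ for $j=1,\ldots,n$.
\end{asmptn}
Multiplying by $\mu_j$ and working in an orthonormal eigenbasis of $\Phi$, we obtain
\begin{equation}\label{eq:contraction}
(I-2\epsilon\Phi)\,\Phi\,(I-2\epsilon\Phi)\preceq\rho\,\Phi .
\end{equation}

We can now state the result.

\begin{thm}[Communication--Learning Tradeoff; \cite{edge} for two independent agents]\label{thm:main}
Let Assumptions \ref{as:matrix}--\ref{as:rho} hold, and let the server and the agents follow \eqref{eq:update}, \eqref{eq:rule} and \eqref{eq:threshold}. Suppose that, conditionally on $w_k$, each $g_k^i$ has mean $\nabla J(w_k)$ and covariance $G$. Then
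\begin{align}\label{eq:main}
&\E\left[\frac{\lambda}{N}\sum_{k=0}^{N-1}\bar\alpha_k+J(w_N)\right]\leq\lambda+J(w^*)\notag\\
&\quad+\rho^N[J(w_0)-J(w^*)]+\frac{1-\rho^N}{1-\rho}\,\epsilon^2\Tr(\Phi G).
\end{align}
\end{thm}

For $m=2$, \eqref{eq:main} is exactly inequality (12) of \cite{edge}. The hypotheses are weaker, since they concern each agent separately. For instance, the agents may be exposed to a common disturbance, and their gradient errors may have different laws.

\begin{remark}[Relation to the earlier proof]
Put $y_i=J(w_k-\epsilon g_k^i)$. The proofs in \cite{l4dc,edge} rest on the inequality
\begin{equation*}
\E[\alpha_k^i y_i\mid w_k]\leq\E[\alpha_k^i\mid w_k]\;\E[y_i\mid w_k].
\end{equation*}
This inequality and our observation about lists are both instances of Chebyshev's inequality for oppositely ordered quantities \cite{hlp}. The former averages over the possible data of one agent, and the expansion, independence and symmetry are needed to bring the objective into a form where it applies. The latter averages over the agents for the data actually drawn. The server computes an average of this kind, so no preparation is needed. With two agents, the observation says only that the smaller of two numbers is at most their mean.
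\end{remark}

\section{Numerical example on the threshold}\label{sec:example}

Suppose the agents use the threshold $\lambda/\rho^{N-1-k}$ displayed in \cite[eq.~(9)]{edge}. This is \eqref{eq:threshold} with price $N\lambda$. Hence Theorem~\ref{thm:main} covers that rule too, and yields \eqref{eq:main} with $N\lambda$ in place of $\lambda$ on both sides. In particular, the criterion \eqref{eq:metric} is at most the right hand side of \eqref{eq:main} with its first term raised to $N\lambda$. No smaller first term works for all $\rho$.

\begin{example}[The factor $N$ is necessary]
Take a single state, zero cost, $V^{\text{current}}=0$ and $\phi=1$, so that $J(w)=w^2$. Let two agents have the exact gradients $g_k^i=2w_k$, which are trivially independent and have $G=0$. Fix $\rho\in(0,1)$ and set $\epsilon=(1-\sqrt\rho)/2$. Assumptions \ref{as:matrix}--\ref{as:rho} hold, and a step from $w_0$ lowers $J$ by $(1-\rho)w_0^2$.

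Every threshold $\lambda/\rho^{N-1-k}$ is at least $\lambda$. If $w_0^2<\lambda/(1-\rho)$, no agent ever transmits and \eqref{eq:metric} equals $w_0^2$. A bound of the form \eqref{eq:main} with first term $C$ then requires $w_0^2\leq C+\rho^Nw_0^2$. Letting $w_0^2$ increase to $\lambda/(1-\rho)$ gives
\begin{equation*}
C\geq\lambda(1+\rho+\cdots+\rho^{N-1}).
\end{equation*}
This exceeds $\lambda$ whenever $N\geq2$, and tends to $N\lambda$ as $\rho\to1$. For instance, with $N=2$, $\rho=\epsilon=1/4$, $w_0=1$ and $\lambda=4/5$, the left hand side of \eqref{eq:main} would be $1$ and the right hand side $69/80$.
\end{example}

With the threshold \eqref{eq:threshold}, the same calculation gives $C\geq\frac{\lambda}{N}(1+\rho+\cdots+\rho^{N-1})$. So the first term $\lambda$ in Theorem~\ref{thm:main} is also the smallest that works for all $\rho$.

\section{Concluding remarks}

A threshold shared by all agents selects the best of their updates, and convexity passes this advantage on to the server. This accounts for the tradeoff bound of \cite{edge} without any reference to the joint law of the agents' data. Like the original theorem, the result concerns one step of value iteration with exact evaluation of $J$ in \eqref{eq:rule}. It does not cover the practical scheme of \cite[Sec.~IV]{edge}, in which the decrease is estimated from samples.

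\appendix[Proof of Theorem~\ref{thm:main}]

\begin{proof}
Fix $k$, and let $y_i=J(w_k-\epsilon g_k^i)$ and $\bar y=\frac1m\sum_{i=1}^m y_i$. We claim that for every realization of the data
\begin{equation}\label{eq:key}
\lambda_k\bar\alpha_k+J(w_{k+1})\leq\lambda_k+\bar y .
\end{equation}
If no agent transmits, the left hand side is $J(w_k)$, which by \eqref{eq:rule} is less than $\lambda_k+y_i$ for every $i$. Otherwise, \eqref{eq:rule} shows that the transmitting agents hold the $|S_k|$ smallest of the values $y_i$. By convexity of $J$ and this ordering,
\begin{equation*}
J(w_{k+1})\leq\frac{1}{|S_k|}\sum_{i\in S_k}y_i\leq\bar y ,
\end{equation*}
and \eqref{eq:key} follows because $\bar\alpha_k\leq1$.

Given $w_k$, the vector $w_k-\epsilon g_k^i-w^*$ has covariance $\epsilon^2G$ and mean $u=(I-2\epsilon\Phi)(w_k-w^*)$, since $\nabla J(w_k)=2\Phi(w_k-w^*)$. Hence \eqref{eq:quadratic} and \eqref{eq:contraction} give, for each $i$,
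\begin{align*}
\E[y_i\mid w_k]-J(w^*)&=u^T\Phi u+\epsilon^2\Tr(\Phi G)\\
&\leq\rho[J(w_k)-J(w^*)]+\epsilon^2\Tr(\Phi G).
\end{align*}
With $D_k=\E J(w_k)-J(w^*)$, the expectation of \eqref{eq:key} therefore yields
\begin{equation*}
\lambda_k\E\bar\alpha_k+D_{k+1}\leq\lambda_k+\rho D_k+\epsilon^2\Tr(\Phi G),
\end{equation*}
which also shows that every $D_k$ is finite. Multiply by $\rho^{N-1-k}$, turning $\lambda_k$ into $\lambda/N$, and sum over $k=0,\ldots,N-1$. The terms $\rho^{N-k}D_k$ telescope and leave
\begin{equation*}
\frac{\lambda}{N}\sum_{k=0}^{N-1}\E\bar\alpha_k+D_N\leq\lambda+\rho^ND_0+\frac{1-\rho^N}{1-\rho}\epsilon^2\Tr(\Phi G),
\end{equation*}
which is \eqref{eq:main}.
\end{proof}

\end{document}
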